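# Exact Cancellation and the Number of Product Gates in Depth-Three Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A depth-3 circuit writes a polynomial as a sum of products of affine forms. We count the product gates and put no bound on their fan-in. The products may then have huge degree and arbitrarily many parameters, and their parts of high degree may cancel. Kumar showed that two such gates approximate every homogeneous polynomial over $\mathbb C$. He asked whether $\mathrm{poly}(n)$ gates compute every such polynomial in $n$ variables exactly. In characteristic zero, the lower bounds known to us are linear in $n$, even for non-explicit polynomials.

We prove that if a complex polynomial of degree $d\ge1$ in $n$ variables is a sum of $m$ products of affine forms, of any degree, then its coefficients have transcendence degree at most $(2m)^Cnd$. Here $C$ is an absolute constant. So almost every real or complex multilinear form of degree $\lfloor n/2\rfloor$ needs $2^{\Omega(n)}$ product gates in depth 3. Almost every bivariate polynomial of degree $d$ needs $d^{\Omega(1)}$. This answers Kumar's question in the negative. The bounds are for generic coefficients and for depth 3.

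The proof shows that exact cancellation is rigid. Suppose the products are linearly independent. Then, apart from a set of factors with few free parameters, the factors lie on a curve of degree $O(m^6)$ in every plane section.

## 1 Introduction

The traditional cost of an algebraic computation is its number of multiplications. When product gates have fan-in two, most polynomials need many of them. The reason is a count of parameters that goes back to Motzkin and Belaga [BCS97, Chapter 5]. A circuit with few gates has few constants, so it cannot produce many independent coefficients.

This count breaks down for product gates of unbounded fan-in, because one gate can hold any number of constants. The gate then has high degree, but its excess can cancel against other gates. Such cancellation drives Ben-Or's circuits for the elementary symmetric polynomials [NW96] and the reduction of general circuits to depth 3 [GKKS16]. We show that in depth 3 the count of parameters survives, with a polynomial loss.

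### 1.1 Motivation

**What unbounded fan-in saves.** Spiizer [Spi26] compares product gates of unbounded fan-in with gates of fan-in two, for quadratic maps. He asks how many gates the larger fan-in saves and what the circuits look like. His cancellation lemma handles one gate beyond the number of outputs, where the parts of high degree are all proportional. Larger numbers of gates call for a description of cancellation in general.

**Exact and approximate circuits.** Over $\mathbb C$, every homogeneous polynomial is a limit of sums of two products of affine forms [Kum20]. So, as Spiizer points out, a strong lower bound cannot rest on a property that is closed under limits. This excludes the usual arguments by matrix rank. Kumar asked whether the collapse persists for exact computation, with $\mathrm{poly}(n)$ gates [Kum18, Section 4].

**Identities with many parameters.** Exact cancellation does allow unboundedly many parameters. Let $g$ be any monic univariate polynomial, and put

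$$q_t=\prod_{g(\beta)=t}(\beta^2-x\beta+y),$$

with roots counted by multiplicity. If $z_1,z_2$ are the roots of $\tau^2-x\tau+y$, then $q_t=(g(z_1)-t)(g(z_2)-t)$. Hence

$$q_1-2q_0+q_{-1}=2. \tag{1}$$

The coefficient vectors of the factors in (1) lie on a conic. We show that some curve is always present when there are many parameters.

### 1.2 Previous work

Restriction to a hyperplane kills a product gate of any fan-in. This gives lower bounds linear in $n$ [SW01; Kum18, Lemma 1.3]. Exact counts are known for single quadratic forms [RSV00, Spi26]. We know of no earlier superlinear bound on the number of gates in characteristic zero when the fan-in is unrestricted.

The bounds of Nisan and Wigderson [NW96] restrict the degree of the gates. Those of Limaye, Srinivasan and Tavenas [LST21] measure size, so they charge for fan-in. Over a fixed finite field, Grigoriev and Karpinski proved exponential lower bounds [GK98]. In positive characteristic, Orzel proved a linear bound even for approximate circuits [Orz25].

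Rank bounds for depth-3 identities [DS07, KS09, SS13] bound the dimension of the span of the factors. They give no information once there are more gates than variables. Our structure theorem has content already in two variables.

We use several known tools: auxiliary polynomials with high vanishing order, Wronskians, the count of invariant lines by inflection points (compare [Per01]), and Kronecker's device of differentiating a generic projection. The one deep input is Gabber's equidimensionality theorem, in the form proved by Smith [Smi01].

### 1.3 Our results

A *term* is a function $\kappa\prod_jL_j^{e_j}$, where $\kappa\in\mathbb C\setminus\{0\}$, the $L_j$ are non-constant affine forms, and $e_j\in\mathbb Z$. The number of factors is arbitrary, and negative exponents allow division by affine forms. A depth-3 circuit with $m$ product gates computes a sum of at most $m+1$ terms. The extra term is its affine part.

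**Theorem 1.1 (Parameters).** *There is an absolute constant $C$ with the following property. Let $f\in\mathbb C[x_1,\dots,x_n]$ have degree at most $d$, where $d\ge1$. If $f$ is a sum of $m$ terms, then its coefficients generate a field of transcendence degree at most $(2m)^Cnd$ over $\mathbb Q$.* (Proved in Appendix E.)

For products of at most $d$ affine forms the obvious bound is $O(mnd)$. So arbitrary degree costs only a factor polynomial in $m$.

**Theorem 1.2 (Lower bounds).** *Fix $K$ monomials of degree at most $d$ in $n$ variables, where $d\ge1$, and put $m_0=\frac12\bigl(K/(nd)\bigr)^{1/C}$.*

*(a) A combination of these monomials with algebraically independent coefficients is not a sum of fewer than $m_0$ terms. This covers almost every real or complex combination.*

*(b) For every $D$, some combination with integer coefficients is not a sum of fewer than $m_0$ terms with at most $D$ factors each, counted with multiplicity.*

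(Proved in Appendix E.)

Part (a) gives the following bounds for generic polynomials.

| Polynomials | Terms needed |
|---|---|
| multilinear forms of degree $\lfloor n/2\rfloor$ | $2^{\Omega(n)}$ |
| forms of fixed degree $d$ | $\Omega_d(n^{(d-1)/C})$ |
| degree $d$ in two variables | $d^{\Omega(1)}$ |

The first row answers Kumar's question. The same forms are approximated with two gates. Since $K$ terms always suffice, the bound is polynomially tight when $K\ge(nd)^2$.

**Theorem 1.3 (Rigidity).** *Let $f$ be as in Theorem 1.1, written as a sum of $m$ linearly independent terms. The affine factors of the terms, up to scaling, can be split into two sets.*

*(a) The factors in the first set are all defined over one field of transcendence degree at most $(2m)^Cnd$.*

*(b) On every affine plane, the restrictions of the factors in the second set have coefficient vectors that are zeros of one nonzero ternary form of degree $O(m^6)$.*

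(Proved in Theorem C.1 and Appendix E.)

By (1), the second set cannot be omitted.

## 2 Overview of the proofs

### 2.1 Differentiating the constants

We restrict $f=\sum_iq_i$ to a plane and differentiate its constants. This gives one linear relation

$$\dot f=\sum_iq_i\sum_je_{ij}\,\dot L_j/L_j,$$

up to the differentials of $m$ scalars. The coefficients of the $\dot L_j$ are vectors. The dimension of their span is the number of free parameters. The pole along each line involves at most three of these vectors, however many parameters there are.

### 2.2 From cancellation to a differential equation

We pair the relation with an auxiliary polynomial vector. We choose it to cancel the poles of all derivatives of order less than $S$. The cost is linear in $S$, while there are about $S^2/2$ derivatives. After pairing, the relation yields syzygies of $(-1,q_1,\dots,q_m)$ of low degree. So any combination $u$ of $\dot f$ and the inner sums that is orthogonal to these syzygies has few independent derivatives. Hence $u$ satisfies a linear differential equation of low order (Proposition C.4).

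### 2.3 From the equation to a curve

After we freeze few parameters, Gabber's theorem forces the poles of $u$ onto a common factor of the symbols of its equations. A symbol that vanishes on many lines contains the equation of a curve in the dual plane. So most lines lie on a curve (Proposition C.7). We set these lines aside and repeat.

### 2.4 Keeping the curve small

The lines set aside disturb the relation. A direct repetition multiplies the degree of the curve by $m^{O(1)}$ in each round, which is too much. We therefore run it only a constant number of times, and use the result to build an auxiliary equation with coefficients of very low degree. That equation lets us separate the old curve from the new one (Proposition D.3). The degree then grows additively. Finally, the space of syzygies changes at only $O(m)$ degrees, so there are $O(m\log m)$ rounds.

## 3 Discussion and open problems

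In depth 3 and characteristic zero, unbounded fan-in saves at most a polynomial amount for generic polynomials with many monomials. The collapse to two gates is caused by approximation.

Three limitations remain. First, we do not compute $C$. The bounds are superlinear only from some constant degree on, and they give nothing new for quadratic maps. Second, the gates are not nested. In a nested circuit the poles lie on curves of unbounded degree, and our count of lines does not apply. Third, the hard polynomials are not explicit. We do not know whether one polynomial with rational coefficients can need superlinearly many terms for all $D$ at once.

## Appendix A. Preliminaries

Constants in $O(\cdot)$ are absolute.

### A.1 Differentials

Let $\Omega$ be the complex vector space of Kähler differentials of $\mathbb C$ over $\mathbb Q$. Write $a\mapsto\dot a$ for the universal derivation.

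**Fact A.1** ([Eis95, Theorem 16.14]). *The dimension of the span of $\dot a_1,\dots,\dot a_r$ is the transcendence degree of $\mathbb Q(a_1,\dots,a_r)$.*

We extend the derivation to rational functions by sending the variables to $0$. We scale every affine form so that one coefficient is $1$. A subspace $Z\subseteq\Omega$ *freezes* $L$ if it contains the coefficients of $\dot L$. This does not depend on which coefficient is $1$. If $Z$ does not freeze $L$, then $\dot L$ modulo $Z$ does not vanish identically on $L=0$. Indeed, it is nonzero, and its coefficient in the normalized position is $0$.

### A.2 Differential operators

Let $\mathbb K=\mathbb C(x,y)$, and let $\mathcal D=\mathbb K[\partial_x,\partial_y]$ be the ring of linear differential operators. It acts on $\mathbb K\otimes V$ for every complex vector space $V$. Let $\mathcal D_S$ be the space of operators of order less than $S$. Its dimension over $\mathbb K$ is $S(S+1)/2$. We write $\sigma(P)\in\mathbb K[\xi,\eta]$ for the principal symbol of $P$. A *polynomial operator* has polynomial coefficients, and its *degree* is their largest degree.

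**Fact A.2.**

*(a) If a nonzero operator of order $t$ kills $v$, then $\dim_{\mathbb K}\mathcal D_Sv\le tS$. If $\dim_{\mathbb K}\mathcal D_Sv<S(S+1)/2$, then a nonzero operator in $\mathcal D_S$ kills $v$. So if each of $r$ elements is killed by a nonzero operator of order at most $t$, every $\mathbb K$-combination of them is killed by one of order at most $2rt$.*

*(b) In an $r$-dimensional subspace of $\mathbb K\otimes V$, the polynomial vectors of degree at most $\delta$ form a complex space of dimension at most $r\binom{\delta+2}2$.*

Part (a) is a dimension count. For (b), project injectively to $r$ coordinates.

An operator $P$ of order $t$ is *regular* if the coefficient of $\partial_x^t$ is nonzero. A rational linear change of coordinates makes any finite set of nonzero operators regular. Modulo $\mathcal DP$, every operator then reduces uniquely to one of degree less than $t$ in $\partial_x$. The reduction does not increase the order.

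Let $\mathcal N=\bigoplus_i\mathcal D/\mathcal DP_i$ with regular $P_i$. Let $\mathcal N_s$ be its part of order at most $s$. The module $\mathcal N$ is free of rank $\sum_i\operatorname{ord}P_i$ over the noncommutative Euclidean domain $\mathbb K[\partial_y]$. Ranks below are taken over this ring.

**Lemma A.3.** *Let $U\subseteq\mathcal N$ be a $\mathcal D$-submodule of rank $r$.*

*(a) We have $\dim_{\mathbb K}(U\cap\mathcal N_s)\le r(s+1)$.*

*(b) Given generators of $U$ over $\mathcal D$, there are $r$ elements $\partial_x^av$, with $a<r$ and $v$ a generator, that are independent over $\mathbb K[\partial_y]$.*

*Proof.* Elements whose leading coefficient vectors in $\partial_y$ are independent over $\mathbb K$ are independent over $\mathbb K[\partial_y]$. So each degree in $\partial_y$ contributes at most $r$ dimensions. This gives (a).

Let $U_a$ be the $\mathbb K[\partial_y]$-span of the $\partial_x^{a'}v$ with $a'\le a$. Suppose $U_a$ and $U_{a+1}$ have the same rank. Then the saturation of $U_a$ is stable under $\partial_x$, because commutation with $\partial_x$ preserves $\mathbb K[\partial_y]$. So it contains $U$. Thus the ranks increase strictly until they reach $r$. ∎

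### A.3 Symbols and lines

A *symbol* is a polynomial in $x,y,\xi,\eta$ that is homogeneous in $\xi,\eta$. Its *order* is its degree in $\xi,\eta$, and its *degree* is its degree in $x,y$. It *vanishes on* the line $L=a_0+a_1x+a_2y$ if it vanishes at $(x,y,a_1,a_2)$ whenever $L(x,y)=0$.

For a ternary form $F$ put $\sigma_F=F(-x\xi-y\eta,\xi,\eta)$. We call such symbols *straight*. The symbol $\sigma_F$ vanishes on $L$ exactly when $F(a_0,a_1,a_2)=0$. We then say that $L$ *lies on* $F$. Let $\nabla=\eta\partial_x-\xi\partial_y$.

**Lemma A.4.**

*(a) A symbol killed by $\nabla$ is straight.*

*(b) A nonzero symbol of order at most $r$ and degree at most $h$, with no straight irreducible factor, vanishes on at most $(2r+1)h$ lines.*

*Proof.* A symbol killed by $\nabla$ is invariant under $(x,y)\mapsto(x+t\eta,y-t\xi)$. Put $z=x\xi+y\eta$. Taking $t=y/\xi$ shows that the symbol lies in $\mathbb C[z,\xi^{\pm1},\eta]$. Likewise it lies in $\mathbb C[z,\xi,\eta^{\pm1}]$. So it lies in $\mathbb C[z,\xi,\eta]$.

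For (b), it suffices to treat an irreducible symbol $\pi$. If its order is $0$, it vanishes on at most one line. Otherwise $\nabla\pi$ is nonzero and has smaller degree, so it is coprime to $\pi$. The resultant of $\pi$ and $\nabla\pi$ in $(\xi,\eta)$ is a nonzero polynomial of degree at most $(2r+1)h$. If $\pi$ vanishes on $L$, then so does $\nabla\pi$, and $L$ divides the resultant. ∎

**Lemma A.5.** *Let $F\ne0$ be a ternary form of degree $k$. There is a polynomial operator $P_F$ with symbol $\sigma_F^2$ and degree at most $2k$ that kills $L'/L$ for all affine $L'$ and all $L$ on $F$.*

*Proof.* Homogenize to degree $0$, apply $F(\partial_0,\partial_1,\partial_2)^2$, and set $x_0=1$. This kills $L'/L$, since $F^2$ and its gradient vanish at the coefficients of $L$. By Euler's identity, each $\partial_0$ acts as a constant minus $x\partial_x+y\partial_y$. This gives the symbol and the degree. ∎

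## Appendix B. Differential equations and their poles

**Lemma B.1 (Sums).** *Let $v_1,\dots,v_r$ be elements of a $\mathcal D$-module, killed by nonzero operators $P_1,\dots,P_r$ whose orders add up to $p$. Let $\ell(\xi,\eta)$ be a nonzero rational linear form that divides no $\sigma(P_i)$. Then every $\mathbb K$-combination $v$ of the $v_i$ is killed by an operator of order at most $2p^3$ with symbol $\ell^a\sigma(P_1\cdots P_r)^j$, for some $a,j\ge0$.*

*Proof.* Assume $p\ge1$, since otherwise $v=0$. Choose coordinates with $\ell=\eta$. Then the $P_i$ are regular, and we may assume $v\in\mathcal N_0$. The operator $H=P_1\cdots P_r$ maps $\mathcal N_s$ into $\mathcal N_{s+p-1}$, because every $\sigma(P_i)$ divides $\sigma(H)$.

Let $r'\le p$ be the rank of $\mathcal Dv$. By Lemma A.3, $\mathcal Dv\cap\mathcal N_s$ has dimension at most $r'(s+1)$. Its subspace $\mathcal D_{s+1}v$ has dimension at least $r'(s+1-r')$. So the quotient has dimension at most $p^2$.

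Take $s=(p^2+1)(p-1)$. The elements $\partial_y^{\,s-j(p-1)}H^jv$, for $1\le j\le p^2+1$, lie in $\mathcal Dv\cap\mathcal N_s$. So a nontrivial combination of them lies in $\mathcal D_{s+1}v$. The operators involved have the distinct orders $s+j$. The highest one that occurs gives the symbol, after scaling. ∎

Let $\sigma$ be a nonzero symbol. We say that $v$ has *type $\sigma$ at order $s$* if the following holds. For each irreducible symbol $\pi$ of positive order that does not divide $\sigma$, some operator of order at most $s$ kills $v$ and has a symbol not divisible by $\pi$ in $\mathbb K[\xi,\eta]$.

Only the irreducible factors of $\sigma$ matter. We use three rules.

1. An element killed by a nonzero polynomial operator $P$ has type $\sigma(P)$.
2. An element of types $\sigma$ and $\sigma'$ has type $\gcd(\sigma,\sigma')$.
3. A $\mathbb K$-combination of $r$ elements of types $\sigma_i$ at order $s$ has type $\prod_i\sigma_i$ at order $2(rs)^3$.

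The third follows from Lemma B.1, with $\ell$ not proportional to $\pi$.

**Fact B.2** (Gabber; [Smi01, Theorem 1.2]). *Let $\mathcal M$ be a finitely generated module over the Weyl algebra $\mathbb C[x,y]\langle\partial_x,\partial_y\rangle$. Suppose every nonzero submodule has Gelfand–Kirillov dimension at least $3$. Then every irreducible component of the characteristic variety of $\mathcal M$, for the order filtration, has dimension at least $3$.*

For a cyclic module, this variety is the common zero set in $\mathbb C^4$ of the symbols of the operators that kill the generator. A finitely generated module of dimension less than $3$ is holonomic. It then becomes finite-dimensional after tensoring with $\mathbb K$ [SST00, Section 1.4].

**Lemma B.3 (Poles).** *Let $u\in\mathbb K\otimes V$ be killed by a nonzero operator in $\mathcal D_S$. There is a subspace $Z\subseteq V$ of dimension $O(S^4)$ such that $\bar u=u\bmod Z$ has the following property. If $\bar u$ has a pole along a line $L$, then some irreducible symbol $\pi$ vanishes on $L$ and divides the symbol of every polynomial operator in $\mathcal D_S$ that kills $\bar u$.*

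*Proof.* Start with $Z=0$. Let $I$ be the left ideal generated by the operators in $\mathcal D_S$ that kill $\bar u$. Let $\mathcal H$ be the sum of the submodules of $\mathcal D/I$ that are finite-dimensional over $\mathbb K$.

*Step 1: $\dim\mathcal H\le2S^2$.* Choose coordinates in which some nonzero $P\in I\cap\mathcal D_S$ is regular, and put $\mathcal N=\mathcal D/\mathcal DP$. Let $U\subseteq U'\subseteq\mathcal N$ be the image of $I$ and the preimage of $\mathcal H$. They have the same rank $r<S$, since $\mathcal H$ is torsion over $\mathbb K[\partial_y]$. By Lemma A.3(b), $U$ contains $r$ independent elements of $\mathcal N_{2S}$. So $\dim(U\cap\mathcal N_s)\ge r(s+1-2S)$, while $\dim(U'\cap\mathcal N_s)\le r(s+1)$, for all $s$.

*Step 2: freezing $\mathcal H$.* The image of $\mathcal H$ in $\mathbb K\otimes V/Z$ is stable under differentiation. So its reduced echelon basis is constant. Add these constant vectors to $Z$, recompute $I$ and $\mathcal H$, and repeat. The space of operators in $\mathcal D_S$ that kill $\bar u$ can grow at most $S^2$ times. When it does not grow, $\mathcal H$ is unchanged and now maps to $0$. We stop there, with $\dim Z=O(S^4)$.

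*Step 3: the poles.* Let $\mathcal M$ be the module over the Weyl algebra generated by $1$ in $(\mathcal D/I)/\mathcal H$. By Step 1, $(\mathcal D/I)/\mathcal H$ has no nonzero finite-dimensional submodule. So $\mathcal M$ has no nonzero holonomic submodule. By Fact B.2, and since $I\ne0$, its characteristic variety is a union of hypersurfaces.

By Step 2, a polynomial operator $Q$ that kills the generator of $\mathcal M$ also kills $\bar u$. The leading pole of $Q\bar u$ along $L$ then shows that $\sigma(Q)$ vanishes on $L$. So the irreducible set $\{(x,y,a_1,a_2):L(x,y)=0\}$ lies in one of the hypersurfaces. Take $\pi$ to be its equation. ∎

## Appendix C. Identities in the plane

In this appendix and the next, $f\in\mathbb C[x,y]$ has degree at most $d$, where $d\ge1$, and

$$f=q_1+\dots+q_m,\qquad q_i=\kappa_i\prod_jL_j^{e_{ij}},$$

with distinct lines $L_j$. Put $M=m+1$, $A=(-1,q_1,\dots,q_m)$ and $e_j=(0,e_{1j},\dots,e_{mj})$. We assume that $A\cdot e_j\ne0$ for all $j$.

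**Theorem C.1.** *There are a subspace $Z\subseteq\Omega$ of dimension at most $M^{O(1)}d$ and a nonzero ternary form $F$ of degree $O(M^6)$ such that every $L_j$ is frozen by $Z$ or lies on $F$.*

### C.1 States and syzygies

A *state* consists of a finite-dimensional $Z\subseteq\Omega$ that contains all $\dot\kappa_i$, and a nonzero ternary form $F$. A line $L_j$ is *active* if it is not frozen and does not lie on $F$. We compute modulo $Z$, and put

$$\theta=(\dot f,0,\dots,0)+\sum_{L_j\text{ active}}e_j\frac{\dot L_j}{L_j},\qquad \rho=\sum_{L_j\text{ on }F}e_j\frac{\dot L_j}{L_j}.$$

Differentiating $f=\sum_iq_i$ and using Lemma A.5 gives

$$A\cdot\theta=-A\cdot\rho,\qquad P_F\rho_i=0\ \text{ for all }i. \tag{2}$$

Enlarging $Z$ replaces $\theta$ by its image. So it preserves all differential equations found earlier.

Let $E_\delta\subseteq\mathbb K^M$ be the $\mathbb K$-span of the polynomial vectors $c$ of degree at most $\delta$ with $c\cdot A=0$. Let $X_\delta=E_\delta^\perp$. These spaces contain $A$ and shrink as $\delta$ grows. Let $\varepsilon(\delta)$ be the least integer $\varepsilon\ge0$ with $E_\varepsilon=E_\delta$. This function takes at most $M$ values.

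There are a polynomial matrix $\Pi_\delta$ and a polynomial $\Delta_\delta\ne0$, of degree at most $M\varepsilon(\delta)$, such that

$$\text{the rows of }\Pi_\delta\text{ lie in }X_\delta,\qquad w\,\Pi_\delta=\Delta_\delta w\ \text{ for }w\in X_\delta. \tag{3}$$

To construct them, let the columns of $Y$ be a basis of $E_\delta$ of degree at most $\varepsilon(\delta)$. Let $R$ select rows so that $RY$ is invertible. Take $\Delta_\delta=\det(RY)$ and $\Pi_\delta=\Delta_\delta I-Y\operatorname{adj}(RY)R$.

Call a polynomial vector $w$ *admissible* if $w\cdot e_j\ne0$ for all $j$. Since $A\in X_\delta$, a generic constant combination of the rows of $\Pi_\delta$ is admissible. So $X_\delta$ contains an admissible vector of degree at most $M\varepsilon(\delta)$.

**Lemma C.2 (Transfer).** *Let $\Lambda(a)=\sum_i\Lambda_i(a_i)$ for $a\in\mathbb K^M$, where the $\Lambda_i$ are polynomial operators of degree at most $\delta$. If $\Lambda(gA)=0$ for all $g\in\mathbb K$, then $\Lambda$ vanishes on $X_\delta$.*

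*Proof.* Move the coefficients to the right. This gives $\Lambda(a)=\sum_\alpha\partial^\alpha(c_\alpha\cdot a)$, with polynomial vectors $c_\alpha$ of degree at most $\delta$. The operator $g\mapsto\sum_\alpha\partial^\alpha((c_\alpha\cdot A)g)$ is zero. So $c_\alpha\cdot A=0$, and $c_\alpha\in E_\delta$, for all $\alpha$. ∎

### C.2 Test vectors

Fix a state with at most $N$ active lines. Let $V\subseteq\Omega/Z$ be a finite-dimensional space that contains the coefficients of $\dot f$ and of all $\dot L_j$. Write $\langle\cdot,\cdot\rangle$ for the $\mathbb K$-bilinear pairing of $\mathbb K\otimes V$ with $\mathbb K\otimes V^*$.

Fix integers $S\ge1$ and $\delta\ge d$, and a list of $r$ derivatives $\partial^\beta\theta_i$ with $|\beta|<S$. A *test vector* is an element $b\in\mathbb C[x,y]\otimes V^*$ of degree at most $\delta$ such that:

1. $L_j^S$ divides $\langle\omega,b\rangle$ for every active $L_j$ and every coefficient $\omega$ of $\dot L_j$;
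2. $b$ is orthogonal to the listed derivatives.

By the first condition, $\langle\partial^\beta\theta_i,b\rangle$ is a polynomial of degree at most $\delta+d$ whenever $|\beta|<S$.

**Lemma C.3.** *A subspace of $\mathbb K\otimes V$ that is orthogonal to all test vectors has dimension at most $6NS/\delta+4r$.*

*Proof.* Put $B=\binom{\delta+2}2$. There are $B\dim V$ unknown coefficients. The first condition imposes at most $3NS(\delta+1)\le(6NS/\delta)B$ linear equations. Given it, the second imposes at most $r\binom{2\delta+2}2\le4rB$. By Fact A.2(b), the test vectors span a $\mathbb K$-space of dimension at least $\dim V-6NS/\delta-4r$. ∎

**Proposition C.4 (A first equation).** *Let $\deg F\le k$ with $k\ge1$, let at most $N$ lines be active, and let $\delta\ge d$. For every $w\in X_{2\delta}$, a nonzero operator of order $O(N/\delta+M^2k)$ kills $w\cdot\theta$.*

*Proof.* By (2) and Fact A.2(a), a nonzero operator of order $t\le4Mk$ kills $A\cdot\theta$. Make it regular. List all derivatives of the $\theta_i$ of order less than $S$ and of order less than $t$ in $x$. There are at most $MtS$ of them. By reduction and the Leibniz rule, their span contains $\mathcal D_S(A\cdot\theta)$.

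For a test vector $b$ and $|\gamma|<S$, put $\Lambda(a)=\langle\partial^\gamma(a\cdot\theta),b\rangle$. Its coefficients are polynomials of degree at most $2\delta$, and $\Lambda(gA)=0$ for all $g$. By Lemma C.2, $\Lambda(w)=0$. So Lemma C.3 gives

$$\dim\mathcal D_S(w\cdot\theta)\le(6N/\delta+16M^2k)S.$$

This holds for every $S$. Apply Fact A.2(a). ∎

**Lemma C.5 (Low degree).** *Let $w$ be a polynomial vector of degree at most $h$. Suppose $u=w\cdot\theta$ has poles along $N_u$ lines and is killed by a nonzero operator of order $t$. Let $S\ge\max(1,16t)$. Then $u$ is killed by a nonzero polynomial operator in $\mathcal D_S$ of degree at most*

$$D=\lceil48N_u/S\rceil+h+d+S.$$

*Proof.* Put $B=\binom{D+2}2$. The candidate operators $Q$ form a complex space of dimension greater than $S^2B/2$.

For each pole $L_j$ and each $g\in\{1,x,y\}$, require $Q\bigl((w\cdot e_j)g/L_j\bigr)$ to be a polynomial. This asks that $L_j^S$ divide a numerator of degree at most $2D$. In total it imposes at most $3N_uS(2D+1)\le S^2B/4$ linear equations.

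Then $Qu$ is a polynomial vector of degree at most $2D$ in $\mathcal D_Su$. By Fact A.2, requiring $Qu=0$ imposes at most $4tSB\le S^2B/4$ further equations. ∎

### C.3 Removing active lines

An active line $L_j$ is a pole of $w\cdot\theta$ unless it divides $w\cdot e_j$. The next lemma treats the second case. It uses that the exponents are integers.

**Lemma C.6.** *Let $w$ be admissible of degree at most $h$. There are a subspace $Z'\subseteq\Omega$ of dimension $M^{O(1)}$ and a nonzero form $G$ of degree at most $M^2$ with the following property. All but $M^3h$ of the lines $L_j$ that divide $w\cdot e_j$ are frozen by $Z'$ or lie on $G$.*

*Proof.* Let $\mathbb L$ be the field of constants of $\nabla$ in $\mathbb C(x,y,\xi,\eta)$. Choose entries $v_1,\dots,v_r$ of $w$ that form a basis, over $\mathbb L$, of the span of all entries. Their Wronskian $W=\det(\nabla^{a}v_l)_{0\le a<r,\,1\le l\le r}$ is a nonzero symbol of order $\binom r2$ and degree at most $Mh$. Let $\sigma_G$ be the product of its straight irreducible factors. By Lemma A.4, $W$ vanishes on at most $M^3h$ lines that are not on $G$.

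Write $w_i=\sum_lc_{il}v_l$ with $c_{il}\in\mathbb L$. By Cramer's rule, $Wc_{il}$ is zero or a symbol of the same order as $W$. Write $c_{il}=p/q$ in lowest terms. Then $q$ divides $\nabla q$, so $\nabla q=0$ by degree, and then $\nabla p=0$. By Lemma A.4(a), $c_{il}$ is a quotient of two ternary forms of equal degree, at most $M^2$. So it is a rational function of a line. Let $Z'$ be spanned by the differentials of the coefficients of all these forms.

Suppose $W$ does not vanish on $L_j$. Then the $c_{il}$ are defined at $L_j$, and the $v_l$ are linearly independent on $L_j$. If $L_j$ divides $w\cdot e_j$, it therefore solves

$$\sum_ie_{ij}\,c_{il}(L)=0\qquad(1\le l\le r).$$

Conversely, every line that solves these equations, with all denominators nonzero, divides $w\cdot e_j\ne0$. So there are finitely many such solutions. The $e_{ij}$ are integers, so $L_j$ is algebraic over the coefficients of the $c_{il}$. By Fact A.1, $Z'$ freezes $L_j$. ∎

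**Proposition C.7 (Reduction).** *Let $w$ be admissible of degree at most $h$. Suppose $w\cdot\theta$ has type $\sigma_F\sigma$ at order $s$, where $\sigma$ has order at most $r$ and degree at most $h'$. Assume $1\le r\le s$ and $M\le s$. Then we can add $s^{O(1)}$ dimensions to $Z$, and multiply $F$ by a form of degree at most $r+M^2$, so that the number of active lines is*

$$O\bigl(M^3H+r\min(h',H)\bigr),\qquad H=h+d+s^{O(1)}.$$

*Proof.* Write $\sigma=\sigma_G\sigma'$, where $\sigma'$ has no straight irreducible factor. Pass from $F$ to $FG$. This changes the entries of $\theta$ by elements killed by $P_G$. So the new $u=w\cdot\theta$ has type $\sigma_{FG}\sigma'$ at some order $s_1=s^{O(1)}$, with $s_1\ge s$. Put $S=400s_1$, and enlarge $Z$ by Lemma B.3.

Let $N_u$ be the number of poles of $u$. They are all active lines. Lemma C.5 gives a polynomial operator $Q\in\mathcal D_S$ that kills $u$ and has degree $D\le48N_u/S+H$, where $H=h+d+S+1$.

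Each pole has a symbol $\pi$ from Lemma B.3, and $\pi$ divides $\sigma(Q)$. If $\pi$ has order $0$, it is the equation of the line. This happens for at most $D$ lines. Otherwise $\pi$ divides $\sigma_{FG}\sigma'$. The line is active, so $\pi$ divides $\sigma'$. Applying Lemma A.4 to $\gcd(\sigma',\sigma(Q))$ gives

$$N_u\le D+3r\min(h',D)\le\tfrac12N_u+H+3r\min(h',H).$$

This bounds the number of poles. Every other active line $L_j$ divides $w\cdot e_j$. Apply Lemma C.6 to these. ∎

## Appendix D. Keeping the curve small

### D.1 A step with multiplicative loss

**Proposition D.1.** *There is an absolute integer constant $c\ge1$ with the following property. Let $k\ge\max(M,\deg F)$, and let at most $N$ lines be active, where $N\ge dk^c$. Then we can add $k^{O(1)}$ dimensions to $Z$, and replace $F$ by a multiple of degree at most $M^ck$, so that at most $N/k$ lines are active.*

*Proof.* Let $r=C_1M^4k$ for a large constant $C_1$. Put $\delta=\lfloor N/r\rfloor$ and $\delta'=\lfloor N/r^2\rfloor$. We choose $c$ last, so that $\delta'$ exceeds every quantity $d+k^{O(1)}$ below.

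Take an admissible $w\in X_{2\delta}$ of degree at most $2M\delta$, and put $u=w\cdot\theta$. By Proposition C.4, $u$ has a type of order $O(r)$.

The same proposition shows that the entries of $\Pi_{2\delta'}\theta$ are killed by nonzero operators of order $O(r^2)$. Apply Lemma C.5 with $S$ a large constant times $r^2$. It shows that they are killed by nonzero polynomial operators of degree $O(M\delta')$. By (3), $u$ is a $\mathbb K$-combination of these $M$ entries. So $u$ has a type of degree $O(M^2\delta')$, at order $k^{O(1)}$.

Apply Proposition C.7 to the gcd of the two types. The number of active lines becomes

$$O(M^4\delta+rM^2\delta')=O(M^4N/r).$$

The constant here does not depend on $C_1$. So the number is at most $N/k$ when $C_1$ is large. The degree of $F$ grows by $O(r)$. ∎

### D.2 An auxiliary equation

Let $\nu$ be a positive integer, and put $k=M^{c\nu}$. We will take $\nu$ to be a large absolute constant. The implied constants in the next two statements do not depend on $\nu$.

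**Lemma D.2.** *Let $\deg F\le k$, and let at most $N$ lines be active, where $N\ge dk^{2c+\nu}$. Put $N'=\lfloor N/k^\nu\rfloor$. We can add $k^{O(1)}$ dimensions to $Z$, keeping $F$, so that all entries of $\Theta=\Pi_{2N'}\theta$ are killed by one nonzero polynomial operator $B$ of order $k^{O(1)}$ and degree at most $k^{O(1)}N'$.*

*Proof.* Apply Proposition D.1 $\nu$ times, with the parameters $k,M^ck,M^{2c}k,\dots$. We reach a state $(Z',F')$ with $\deg F'\le k^2$ and at most $N'$ active lines. Let $\theta'$ be its vector. Now use the state $(Z',F)$. Its vector is $\theta=\theta'+\rho'$, where $P_{F'}$ kills the entries of $\rho'$.

Write $\Pi=\Pi_{2N'}$. By Proposition C.4, each entry $v_i$ of $\Pi\theta'$ is killed by a nonzero operator of order $O(M^2k^2)$. We look for $B,Q_{il}\in\mathcal D_S$ with

$$Bv_i=0,\qquad B\circ\Pi_{il}=Q_{il}P_{F'}\qquad\text{for all }i,l.$$

These imply $B\Theta_i=0$. They impose $O(M^3k^2S)$ linear conditions on $B$ over $\mathbb K$. So there is a nonzero solution with $S=O(M^3k^2)$, and every nonzero solution has $B\ne0$.

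The system has $k^{O(1)}$ unknowns over $\mathbb K$. Multiply the first group of equations by the $S$-th powers of the lines that are active in $(Z',F')$. All coefficients of the system are then polynomials of degree at most $k^{O(1)}N'$. Cramer's rule gives a nonzero polynomial solution of degree at most $k^{O(1)}N'$. ∎

### D.3 A step with additive loss

The next proposition removes the term $M^2k$ from Proposition C.4, apart from factors of $\sigma_F$.

**Proposition D.3.** *The following holds if $\nu$ is large enough. Take the state produced by Lemma D.2, and let $N/k\le\delta\le N$. For every $w\in X_{2\delta}$, the element $w\cdot\theta$ has type $\sigma_F\sigma$ at order $k^{O(1)}$, where $\sigma$ has order $O(N/\delta)$ and degree at most $N/k^2$.*

*Proof.* Let $\mathcal N=(\mathcal D/\mathcal DB)^M$, with generators $\epsilon_i$. Let $\varphi:\mathcal N\to\mathbb K\otimes\Omega/Z$ be the $\mathcal D$-linear map with $\varphi(\epsilon_i)=\Theta_i$. Put $\Delta=\Delta_{2N'}$. Both $A$ and $w$ lie in $X_{2N'}$. So (2) and (3) give

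$$\varphi(A\cdot\epsilon)=-\Delta\,A\cdot\rho,\qquad v:=\varphi(w\cdot\epsilon)=\Delta\,w\cdot\theta.$$

By Lemma B.1, an operator $P$ of order $p\le k^{O(1)}$ kills $\varphi(A\cdot\epsilon)$. Its symbol is a power of a constant linear form $\ell$ times a power of $\sigma_F$. Let $\bar P$ be a polynomial operator of degree at most $p$ with the same symbol.

We have $\dim\mathcal N_s\le M(s+1)\operatorname{ord}B$. So there are nonzero operators $P_1,P_2$ of order $k^{O(1)}$ that kill $P(A\cdot\epsilon)$ and $w\cdot\epsilon$, respectively, in $\mathcal N$. Choose coordinates in which $B,P_1,P_2$ are regular. Put

$$t=k+p+\operatorname{ord}P_1+\operatorname{ord}P_2,\qquad S=44Mt^2,\qquad R=pS.$$

All three are at most $k^{O(1)}$.

*Step 1: a shift.* Every element of $\mathcal N$ is uniquely a sum $\sum_a\partial_y^a\,n_a$, where $n_a$ is a $\mathbb K$-combination of the $\partial_x^{a'}\epsilon_i$ with $a'<\operatorname{ord}B$. Define the $\mathbb C$-linear map

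$$T\Bigl(\sum_a\partial_y^an_a\Bigr)=\sum_{a\ge R}\partial_y^{a-R}n_a.$$

Then $T\partial_y^R$ is the identity, and $T\mathcal N_s\subseteq\mathcal N_{s-R}$.

Suppose $z\in\mathcal N_s$ is killed by a regular operator $P'$, and let $Q\in\mathcal D$. Reduce $Q$ modulo $\mathcal DP'$. Write the result as $\partial_y^RQ'+Q''$, where $Q''$ has degree less than $R$ in $\partial_y$. Then $Q''$ has order less than $R+\operatorname{ord}P'$. Hence

$$T(Qz)\in Q'z+\mathcal N_{s+\operatorname{ord}P'}. \tag{4}$$

*Step 2: removing the old curve.* On $\mathcal D/\mathcal DP$, the operator $\bar P$ raises the order by at most $p-1$. So $\bar P^SQ\in\mathcal DP+\mathcal D_R$ for every $Q\in\mathcal D_S$. The map $T$ kills $\mathcal D_R(A\cdot\epsilon)$. Applying (4) to $z=P(A\cdot\epsilon)$ gives

$$T\bar P^SQ(A\cdot\epsilon)\in\mathcal DP(A\cdot\epsilon)+\mathcal N_t\qquad(Q\in\mathcal D_S). \tag{5}$$

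*Step 3: transfer.* Use test vectors with the parameters $S$ and $\delta$. List all derivatives of the $\theta_i$ of order at most $t$. There are at most $S$ of them. For a test vector $b$ put $\mu(z)=\langle\varphi(z),b\rangle$. Then $\mu$ vanishes on the right side of (5). For $|\gamma|<S$ and $a\in\mathbb K^M$ define

$$\Lambda(a)=\mu\bigl(T\bar P^S\partial^\gamma(a\cdot\epsilon)\bigr).$$

By (5), $\Lambda(gA)=0$ for all $g\in\mathbb K$.

We claim that $\Lambda$ is a differential operator in $a$ whose coefficients have degree at most $2\delta$, once a common denominator is cleared. By the Leibniz rule, $\bar P^S\partial^\gamma\circ a_i=\sum_\alpha(\partial^\alpha a_i)Q_\alpha$. Here the $Q_\alpha$ are polynomial operators of degree at most $R$ and order less than $R+S$.

Let $\Gamma$ be the coefficient of $\partial_x^{\operatorname{ord}B}$ in $B$. Reducing $Q_\alpha$ modulo $\mathcal DB$ takes at most $(R+S)^2$ steps. Each step adds one factor $\Gamma$ to the denominator and at most $\deg B$ to the degrees of the numerators. To apply $T$, move the coefficients to the right of the powers of $\partial_y$, shift, and move them back. This differentiates each coefficient at most $2(R+S)$ times. So, for some integer $g_0$,

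$$\Gamma^{g_0}\,T\bar P^S\partial^\gamma(a\cdot\epsilon)=\sum_{i,\alpha}\ \sum_{|\beta|<S}c_{i\alpha\beta}\,(\partial^\alpha a_i)\,\partial^\beta\epsilon_i,$$

with polynomials $c_{i\alpha\beta}$ of degree at most $k^{O(1)}N'$ that do not depend on $a$.

Each $\mu(\partial^\beta\epsilon_i)=\langle\partial^\beta\Theta_i,b\rangle$ is a polynomial of degree at most $\delta+d+2MN'$. So the coefficients of $\Gamma^{g_0}\Lambda$ have degree at most $\delta+k^{O(1)}N/k^\nu$. This is at most $2\delta$ for large $\nu$, which proves the claim.

By Lemma C.2, $\Lambda(gw)=0$ for all $g\in\mathbb K$. Every $Q\in\mathcal D_S$ is a sum of operators $\partial^\gamma\circ g$ with $|\gamma|<S$. Hence

$$\mu\bigl(T\bar P^SQ(w\cdot\epsilon)\bigr)=0\qquad(Q\in\mathcal D_S). \tag{6}$$

*Step 4: the symbols.* For $Q\in\mathcal D_S$, apply (4) to the operator $\bar P^SQ$, with $z=w\cdot\epsilon$ and $P'=P_2$. Call the resulting quotient $Q^*$. It lies in $\mathcal D_S$. Let $\mathcal V$ be the $\mathbb K$-span of all $Q^*$ and of $\mathcal D_S\cap\mathcal DP_2$. By (4) and (6), every test vector is orthogonal to $\mathcal Vv$. By Lemma C.3,

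$$\dim\mathcal Vv\le10NS/\delta. \tag{7}$$

Let $\chi=\gcd(\sigma(P_2),\sigma(P)^S)$ in $\mathbb K[\xi,\eta]$. Suppose $Q$ has order $s\ge t$. Then $Q^*$ has order at most $s$, and its part $q^*$ of order $s$ satisfies

$$\eta^Rq^*\equiv\sigma(P)^S\sigma(Q)\pmod{\sigma(P_2)}.$$

Set $\eta=1$. Since $P_2$ is regular, the forms of order $s$ modulo $\sigma(P_2)$ become the ring $\mathbb K[\xi]/(\sigma(P_2))$. In this ring the multiples of $\sigma(P)^S$ are the multiples of $\chi$. So for $t\le s<S$, every nonzero multiple of $\chi$ of order $s$ is the symbol of an element of $\mathcal V$.

Let $\mathcal V_0\subseteq\mathcal V$ consist of the operators that kill $v$. Compare the spaces of symbols of $\mathcal V_0$ and $\mathcal V$, order by order. By (7), the codimensions add up to at most $10NS/\delta$. So for some $s$ with $S/2\le s<S$ the codimension is at most $r=20N/\delta$.

Consider the forms $q$ for which $\chi q$ is zero or the symbol of an operator of order $s$ in $\mathcal V_0$. They have codimension at most $r$ among all forms of order $s-\operatorname{ord}\chi$. They are not all zero, since $s-\operatorname{ord}\chi\ge S/2-t>20k\ge r$. So their gcd $\sigma'$ has order at most $r$. We clear its denominators. Thus $v$, and with it $w\cdot\theta$, has type $\sigma_F\,\ell\,\sigma'$ at order $S$.

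Finally, $w\cdot\theta$ is a $\mathbb K$-combination of the $\Theta_i$. So it also has type $\sigma(B)$ at order $k^{O(1)}$. Take $\sigma=\gcd(\ell\sigma',\sigma(B))$. Its degree is at most $\deg B$, which is at most $N/k^2$ for large $\nu$. ∎

### D.4 Proof of Theorem C.1

We choose absolute constants $C_2$, $\nu$ and $C_3$, each large in terms of the previous ones. Put $k=M^{c\nu}$ and $N_0=dk^{C_3}$. Start with $F=1$, and with $Z$ spanned by the $\dot\kappa_i$.

While the number $N$ of active lines is at least $N_0$, perform the following round. Put $\delta=\lfloor N/(C_2M^4)\rfloor$, so that $N/k\le\delta\le N$. Put $\varepsilon=\varepsilon(2\delta)$. Choose an admissible $w\in X_{2\delta}$ of degree at most $M\varepsilon$. Apply Lemma D.2, Proposition D.3, and then Proposition C.7. This is allowed as long as $\deg F\le k$.

The round adds $k^{O(1)}$ dimensions to $Z$ and $O(M^4)$ to $\deg F$. In Proposition C.7 we have $r=O(N/\delta)$, $h'=N/k^2$ and $H\le M\varepsilon+N_0/k$. This gives two bounds on the new number $N_1$ of active lines.

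First, $H=O(M\delta)$ and $rh'=O(\delta)$, with constants independent of $C_2$. So

$$N_1=O(M^4\delta)\le N/2.$$

Second, using $\min(h',H)\le H$,

$$N_1=O\bigl(M^5\max(\varepsilon,N_0)\bigr).$$

So after $O(\log M)$ further rounds, either we have stopped or the number of active lines is less than $\varepsilon$. In the second case $\varepsilon(2\delta)$ has decreased. It never increases, and it takes at most $M$ values. Hence there are $O(M\log M)$ rounds.

It follows that $\deg F=O(M^5\log M)$ throughout, with a constant independent of $\nu$. So the condition $\deg F\le k$ always holds when $\nu$ is large. At the end, freeze the fewer than $N_0$ remaining active lines. Then $\dim Z\le M^{O(1)}d$. ∎

## Appendix E. Any number of variables

Let $f=\sum_{i\le m}q_i$, where the terms $q_i=\kappa_i\prod_jL_j^{e_{ij}}$ are linearly independent. The $L_j$ are pairwise non-proportional, and each occurs in some term. After a rational translation we may write $L_j=1+\ell_j$ with $\ell_j$ linear. The translation does not change the field generated by the coefficients of $f$.

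For $p=(p_0,p_1,p_2)\in(\mathbb C^n)^3$, substitute $p_0+xp_1+yp_2$ for the variables. Then $L_j$ restricts to the form with coefficient vector

$$z_j(p)=\bigl(1+\ell_j(p_0),\ \ell_j(p_1),\ \ell_j(p_2)\bigr).$$

*Proof of Theorem 1.3.* By independence, $\sum_ie_{ij}q_i\ne0$ for all $j$. For $p$ in a nonempty Zariski-open set, these sums stay nonzero, all $L_j(p_0)$ are nonzero, and the restricted forms are distinct lines. Theorem C.1 then gives a space $Z_p$ and a form $F_p$. We may take all $F_p$ of one degree $k=O(m^6)$.

There are finitely many sets of indices. So there is a set $J$ such that $J=\{j:F_p(z_j(p))=0\}$ for a Zariski-dense set of rational $p$. Lying on a curve of degree $k$ is a closed condition. So the points $z_j(p)$ with $j\in J$ lie on such a curve for every $p$. This is (b).

Let $j\notin J$, and let $p$ be in the dense set. Then $Z_p$ contains the differential of $\ell_j(p_1)/L_j(p_0)$. Since $p$ is rational, this differential is

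$$\frac{\dot\ell_j(p^*)}{L_j(p_0)},\qquad p^*=p_1-\frac{\ell_j(p_1)}{L_j(p_0)}\,p_0.$$

For $n$ generic choices of $p$, the vectors $p^*$ form a basis of $\mathbb C^n$. To see this, take $p_0=0$ and let $p_1$ run over a basis. So we can choose $n$ members of the dense set for which this holds for all $j$. The sum $Z$ of their spaces $Z_p$ freezes every $L_j$ with $j\notin J$, and $\dim Z\le(2m)^{O(1)}nd$. Fact A.1 gives (a). ∎

**Lemma E.1.** *For $s\ge1$, the polynomials of degree at most $s$ in the coefficients of $\ell_j$, viewed as functions of $j\in J$, span a space of dimension $O(k^2s)$.*

*Proof.* Treat the entries of $p$ as indeterminates. Let $F(p;z)$ be a nonzero polynomial, homogeneous in $z$ of least degree $k_0\le k$, with $F(p;z_j(p))=0$ for all $j\in J$. By minimality it is squarefree over $\mathbb C(p)$. The $z_j(p)$ are distinct projective points. So at most $k^2$ of them are singular points of $F$.

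Split the others into three classes, according to an index $i$ with $F_i:=\partial F/\partial z_i\ne0$ at $z_j(p)$. Differentiate $F(p;z_j(p))=0$ by the $a$-th entry of $p_i$. This gives

$$\ell_{j,a}\,F_i(p;z_j)=-\frac{\partial F}{\partial p_{i,a}}(p;z_j).$$

So on this class, each coefficient of $\ell_j$ is a fixed form of degree $k_0$ in $z_j$, divided by $F_i$. The same holds for $1=z_{j,0}-\ell_j(p_0)$.

Hence a polynomial of degree at most $s$ in these coefficients, multiplied by $F_i^s$, is a form of degree $k_0s$ in $z_j$. Modulo $F$, such forms span a space of dimension at most $k_0(k_0s+1)$. The total is at most $3k(ks+1)+k^2$. The dimension over $\mathbb C(p)$ equals the dimension over $\mathbb C$. ∎

*Proof of Theorem 1.1.* A linear dependence among the terms lets us drop one and rescale the others. So we may assume that they are independent. Take $J$ and $Z$ as above, and add the $\dot\kappa_i$ to $Z$. Modulo $Z$,

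$$\dot f=\sum_iq_i\sum_{j\in J}e_{ij}\,\frac{\dot\ell_j}{1+\ell_j}.$$

Expand both sides at the origin and keep the parts of degree at most $d$. The left side is unchanged.

The coefficients of the truncation of $1/(1+\ell_j)$ are polynomials of degree at most $d$ in the coefficients of $\ell_j$. By Lemma E.1, these truncations span a space $U$ of dimension $O(k^2d)$. Let $W$ be spanned by the truncations of the products $q_ix_ag$ with $g\in U$. Then $\dim W=O(mnk^2d)$, and $\dot f\in W\otimes\Omega/Z$.

So the differentials of the coefficients of $f$ span a space of dimension at most $\dim W+\dim Z\le(2m)^{O(1)}nd$. Apply Fact A.1. ∎

*Proof of Theorem 1.2.* In (a), Theorem 1.1 gives $K\le(2m)^Cnd$, that is, $m\ge m_0$. The algebraically dependent coefficient vectors lie in a countable union of hypersurfaces, which has measure zero.

For (b), consider the coefficient vectors of the combinations that are sums of fewer than $m_0$ terms with at most $D$ factors each. By Chevalley's theorem, they form a constructible set defined over $\mathbb Q$. By (a), it contains no point with algebraically independent coordinates. So it lies in a hypersurface, and it misses some integer point. ∎
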